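# On minimax robust estimation of the scale function in heteroscedastic nonparametric regression with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the scale function of a regression model can be estimated from contaminated data, for every fixed design in every dimension. The central errors are normal and the regression function is Hölder of any order. The variance function is Hölder of order β and bounded away from zero and infinity, and the parameters of these classes are known. The data contain gross errors, whose law may vary with the observation, and adversarially replaced responses. For β ≤ 1 we obtain the finite sample minimax error at each point, up to constant factors, and attain it with a local M-estimator based on disjoint differences of bounded order. For β > 1, with Hölder constant at least one, we obtain the order of its maximum over the domain. The design enters only through its leave-one-out interpolation errors and their locations.

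*Keywords:* Heteroscedasticity; Local breakdown; Local M-estimators; Minimax estimation; Whitney extension

## 1. Introduction

Suppose that responses

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n, \tag{1}$$

are observed at fixed points $x_1,\dots,x_n$ of $[0,1]^d$. The errors are independent and nominally standard normal, $g$ is an unknown nuisance, and the target is the scale function $\sigma$. The traditional way to remove $g$ is to take differences of nearby responses. See Rice (1984), Gasser et al. (1986) and Hall et al. (1990) for a constant scale, and Brown and Levine (2007) for a varying one.

Averages of squared differences do not resist outliers. Ghement et al. (2008) replaced them by M-estimators. Boente et al. (2010) localized these estimators and proved consistency and asymptotic normality in gross-error neighborhoods. They kept to first order differences on the line, partly because an outlier spoils more differences as the order grows, and they asked for a local notion of breakdown. Their work leaves open how accurate a robust scale estimator can be, how many outliers it can withstand near a given point, and whether M-estimators based on differences reach these limits.

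The minimax results known to us concern clean data and special designs. Let $g$ and $\sigma^2$ have Hölder orders $\alpha$ and $\beta$. On a lattice the optimal error is of order $n^{-2\alpha/d}+n^{-\beta/(2\beta+d)}$ (Wang et al., 2008; Cai et al., 2009; see also Munk et al., 2005). Random designs can allow faster rates because they contain very close pairs (Robins et al., 2008; Shen et al., 2020). For a constant scale, $\alpha>1$ and $d>4\alpha$, Aronow and Lopatto (2026) and Dobriban et al. (2026) reached $n^{-2(\alpha+1)/(d+4)}$. The former also proved that this exponent is optimal over rough design densities and errors with bounded fourth moments.

Here the design is arbitrary, each error is a gross error with probability $\epsilon$, and an adversary may replace $k$ responses. Let $e_i$ be the worst error in recovering $g(x_i)$ from the exact values of $g$ at the other design points. Let $N$ count the points within distance $h$ of $x$ that have $e_i\le\delta$. For $\beta\le1$ and a scale with known positive bounds, we prove that the minimax error at $x$, at confidence level $1-p$, has the order of

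$$\inf_{h,\delta,K}\left\{\Lambda h^\beta+\frac{\delta^2}{K}+\left(\epsilon+\frac kN+\sqrt{\frac{\log(1/p)}N}\right)^{1/K}\right\},$$

truncated at one. Here $\Lambda$ is the Hölder constant of $\sigma^2$ and $K$ runs over the positive integers. The result holds for every $n$, with no logarithmic gap and no spacing or density condition. A local M-estimator attains the bound, using disjoint differences whose order is bounded in terms of $d$ and $\alpha$ alone.

The main step is geometric: the number of points with small $e_i$ governs how many *disjoint* differences with small bias can be formed. We deduce this from the extension theorems of Fefferman (2005a,b, 2009). Several other ideas are borrowed. Hiding variance in a random regression function by matching moments is due to Wang et al. (2008). Hermite moments and Gauss quadrature were used for normal mixtures with unknown variance by Lindsay (1989) and Wu and Yang (2020). The two-point argument for gross errors is as in Chen et al. (2018).

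Section 2 constructs the estimators and Section 3 states the finite sample results. Section 4 gives the rates for lattice and random designs, and Section 5 concludes. Proofs are in the Appendix.

## 2. The estimators and the choice of the differences

Write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $Q(x,h)=\{y\in[0,1]^d:|y-x|\le h\}$. For $\alpha>0$ let $m=\lceil\alpha\rceil-1$. Let $[f]_\alpha$ be the largest Hölder constant, of exponent $\alpha-m$, of the partial derivatives of $f$ of order $m$. For $f$ on $\mathbb R^d$, the norm $\|f\|_\alpha$ is $[f]_\alpha$ plus the largest supremum norm of the derivatives of orders $0,\dots,m$.

Given $L>0$, define the *leave-one-out errors* and their counting function by

$$e_i=\sup\{|f(x_i)|:\ \|f\|_\alpha\le L,\ f(x_j)=0\text{ for all }j\ne i\},$$

$$N(x,h,\delta)=\#\{i:\ x_i\in Q(x,h),\ e_i\le\delta\}.$$

A *difference* is a vector $a\in\mathbb R^n$ with $\sum a_i^2=1$ and $\sum a_iP(x_i)=0$ for all polynomials $P$ of degree at most $m$. Its *bias* is

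$$\Delta(a)=\sup\Big\{\Big|\sum a_if(x_i)\Big|:\|f\|_\alpha\le L\Big\}.$$

**Proposition 2.1.** *There are an integer $q$ and constants $c_1,C_1>0$, depending only on $d$ and $\alpha$, such that the following hold for every design.*

*(a) If $|\theta_i|\le c_1e_i$ for all $i$, some $g$ with $\|g\|_\alpha\le L$ satisfies $g(x_i)=\theta_i$ for all $i$.*

*(b) For $x\in[0,1]^d$, $0<h\le1$ and $\delta>0$, there are $\lfloor N(x,h,\delta)/q\rfloor$ differences with pairwise disjoint supports and bias at most $C_1\delta$. Each involves at most $q$ observations, all located in $Q(x,2h)$.*

The estimators are indexed by a target accuracy $r\in(0,1]$ and an integer $K\ge1$. Given the Hölder order $\beta$ and constant $\Lambda$ of $\sigma^2$, put

$$h(r)=\min\{1,(r/\Lambda)^{1/\beta}\},$$

with $h(r)=1$ if $\Lambda=0$. Let $a^1,\dots,a^M$ be the differences of Proposition 2.1(b) for $h=h(r)$ and $\delta=\sqrt{Kr}$, and let $D_j=\sum_ia_i^jY_i$. With $\mathrm{He}_j$ the monic Hermite polynomials of the standard normal law, take the score

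$$\chi_K(y)=\frac{\mathrm{He}_{2K}(\sqrt2\,y)}{\sqrt{(2K)!}}\,e^{-y^2/2}.$$

The local M-estimator is

$$\widehat\sigma_{r,K}(x)=\inf\left\{s\in[1,\sqrt A]:\ \frac1M\sum_{j=1}^M\chi_K\!\left(\frac{D_j}s\right)\le(B_1r)^K\right\}. \tag{2}$$

Here $[1,A]$ is the range allowed for $\sigma^2$ and $B_1$ is a constant fixed in the Appendix. We set $\widehat\sigma_{r,K}(x)=1$ if $M=0$ or the set is empty.

*Some examples.*

(i) A replicated design point has $e_i=0$.

(ii) If $\alpha\le1$ and $n\ge2$, then $e_i$ has the order of $L\min_{j\ne i}|x_i-x_j|^\alpha$. So $N$ counts points that have a close neighbor.

(iii) The first score is $\chi_1(y)=(2y^2-1)e^{-y^2/2}/\sqrt2$. It suffices whenever the error due to sampling, smoothing and replacements is polynomially small in $n$ (Theorem 3.3).

*Some robustness considerations.* All the scores are bounded by one and the supports of the differences are disjoint. One outlier therefore moves the average in (2) by at most $2/M$, whatever the order of the differences. No estimate of $g$ is needed. The scores are not monotone, so it matters that (2) selects the first crossing from below.

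## 3. Finite sample properties

We use the following assumptions, where $\alpha,\beta,L>0$, $\Lambda\ge0$, $A\ge2$, $0\le\epsilon<1/2$ and $k\ge0$ is an integer.

**H1.** $\|g\|_\alpha\le L$.

**H2.** On $[0,1]^d$, the function $V=\sigma^2$ takes values in $[1,A]$ and $[V]_\beta\le\Lambda$.

**H3.** The $U_i$ are independent with distributions $(1-\epsilon)\Phi+\epsilon H_i$, where $\Phi$ is standard normal and the $H_i$ are arbitrary. At most $k$ responses are then replaced, by a possibly randomized rule that may depend on $g$, $\sigma$ and the whole sample.

For $0<p\le1/10$, the *minimax error* $R(x)$ is the infimum of those $t$ for which some estimator satisfies

$$\Pr\left(\left|\log\frac{\widehat\sigma}{\sigma(x)}\right|>t\right)\le p$$

under every model obeying **H1**–**H3**. The logarithm treats underestimation and overestimation alike. Put

$$\eta(N)=\epsilon+\frac kN+\sqrt{\frac{\log(1/p)}N},\qquad\eta(0)=\infty,$$

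$$\rho(x)=\min\left\{1,\ \inf_{0<h\le1,\ \delta>0,\ K\ge1}\left[\Lambda h^\beta+\frac{\delta^2}K+\eta\big(N(x,h,\delta)\big)^{1/K}\right]\right\}. \tag{3}$$

In this section, constants depend only on $d,\alpha,\beta$ and $A$. In particular, they do not depend on $n$, the design, $x$, $L$, $\Lambda$, $\epsilon$, $k$ or $p$.

**Theorem 3.1.** *Assume* **H1**–**H3** *with $\beta\le1$. For every design and every $x\in[0,1]^d$,*

$$c\,\rho(x)\le R(x)\le C\rho(x).$$

*The upper bound is attained by (2) for a suitable pair $(r,K)$ that does not depend on the responses.*

**Theorem 3.2.** *Assume* **H1**–**H3** *with $\beta>1$. For every design and every $x$ we have $R(x)\ge c\rho(x)$. If $\Lambda\ge1$, then*

$$c\sup_{x\in[0,1]^d}\rho(x)\le\sup_{x\in[0,1]^d}R(x)\le C\sup_{x\in[0,1]^d}\rho(x).$$

**Remark 3.1.** A constant scale corresponds to $\beta=1$ and $\Lambda=0$. Even then, $K$ cannot be dropped from (3). If all $e_i$ are of order one and $\eta=\eta(n)$ is small, $\rho$ has the order of $\log\log(1/\eta)/\log(1/\eta)$. For clean data this is the rate $\log\log n/\log n$ found by Kotekal (2024) for bounded normal means.

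The amount of contamination is rarely known, and the next estimator does not use it. Define

$$n_x(t)=N\big(x,h(t),\sqrt t\big),$$

$$t^*(x)=\inf\{t\in(0,1]:\ k\le t\,n_x(t),\ \log(1/p)\le t^2n_x(t)\}, \tag{4}$$

with $t^*(x)=1$ if the set is empty. Taking $K=1$ in (3) shows that $\rho(x)\le\epsilon+4t^*(x)$.

**Theorem 3.3.** *Assume* **H1**–**H3** *and $n\ge2$.*

*(a) If $\beta\le1$, there is one estimator, not depending on $\epsilon$, $k$ or $p$, whose logarithmic error at $x$ is at most $C(\epsilon+t^*(x))$ with probability at least $1-p$, for all $\epsilon$, $k$ and $p$.*

*(b) For all $\beta>0$ and $0<\kappa\le1/2$,*

$$R(x)\ge c\left(\epsilon+\kappa\min\{t^*(x),n^{-\kappa}\}\right).$$

*This remains true if the $U_i$ are required to be identically distributed.*

**Remark 3.2.** (a) The estimator in (a) is optimal up to a factor $C/\kappa$ when $t^*(x)\le n^{-\kappa}$. Choosing $\kappa$ of order $1/\log n$ shows that it never loses more than a factor $C\log n$.

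(b) For $\beta\le1$, the theorem identifies $t\,n_x(t)$ as a *local breakdown number at tolerance $t$*. Suppose that $\epsilon\le t\le n^{-\kappa}$ and $t^2n_x(t)\ge\log(1/p)$. One estimator keeps its error below $Ct$ under any $t\,n_x(t)$ replacements. With more replacements, no estimator can guarantee an error below $c\kappa t$. This answers a finite tolerance version of the question of Boente et al. (2010). Ke and Avella Medina (2026) study a related threshold notion for given estimators.

## 4. Asymptotic behavior for lattice and random designs

Fix $L$, $x\in[0,1]^d$ and $p=1/10$. Either take $\Lambda=1$, any $\beta>0$ and $\gamma=d/\beta$, or take a constant scale and $\gamma=0$. Let $\epsilon$ and $k$ vary with $n$, with $k\le n^{1-\kappa}$ for some fixed $\kappa>0$. Put

$$\tau_n=\epsilon+n^{-1/(2+\gamma)}+(k/n)^{1/(1+\gamma)},\qquad\bar\alpha=\max(\alpha,1),\qquad\lambda=\frac d{2\min(\alpha,1)}.$$

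**Theorem 4.1.** *Assume* **H1**–**H3** *and the setting above.*

*(a) For the regular lattice of $n$ points, $R(x)\asymp\tau_n+n^{-2\alpha/d}$.*

*(b) Let the design be an i.i.d. sample from a fixed density on $[0,1]^d$ that is bounded away from zero and infinity. Let $R(x)$ be computed for the realized design. Then the ratio of $R(x)$ to*

$$\tau_n+n^{-(1+\bar\alpha)/(2+\gamma+\lambda)}+\left(\frac k{n^{1+\bar\alpha}}\right)^{1/(1+\gamma+\lambda)} \tag{5}$$

*is bounded away from zero and infinity in probability.*

**Remark 4.1.** (a) For clean data, part (a) gives the known lattice rate. Part (b) gives the exponents of Shen et al. (2020) for $d=1$, and those of Aronow and Lopatto (2026) for $\gamma=0$. Those authors average over the design, whereas we condition on it, so the criteria differ.

(b) The last term of (5) separates the two kinds of contamination. Take a constant scale, $\alpha=1$ and $d=8$. The clean rate is $n^{-1/3}$, and it survives $n^{2/3}$ expected gross errors. Replacements spoil it as soon as $k/n^{1/3}\to\infty$, and $k=n^{2/3}$ gives $n^{-4/15}$. The reason is that an adversary can aim at the few close pairs that carry the information. On a lattice, $\epsilon$ and $k/n$ have the same effect on the estimation of a constant scale. Canonne et al. (2023) found a related separation in testing a normal mean.

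## 5. Concluding remarks

Under **H1**–**H3** with $\beta\le1$, local M-estimators based on differences of bounded order are minimax up to constants for every design. The differences must be selected according to the geometry of the design, and the leave-one-out errors tell how many good ones there are.

The central model is normal and the class parameters are known. The constants inherited from the extension theorem are not meant to be practical. For $\beta>1$ we have characterized the error at the least favorable point; the error at a prescribed point of an arbitrary design remains open.

## Appendix

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. The variable $Z$ is standard normal, with density $\phi$. We use the following known result.

**Theorem A.1.** *There are an integer $q_0\ge2$ and a constant $C_0$, depending only on $d$ and $\alpha$, with the following property. For every finite $E\subset\mathbb R^d$ there is a linear map $T$, from functions on $E$ to functions on $\mathbb R^d$, such that:*

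*(i) $Tf=f$ on $E$.*

*(ii) If on each subset of $E$ with at most $q_0$ points $f$ agrees with a function of norm $\|\cdot\|_\alpha\le B$, then $\|Tf\|_\alpha\le C_0B$.*

*(iii) For each $y$, $Tf(y)=\sum_{z\in E}w(y,z)f(z)$ with at most $q_0$ nonzero coefficients.*

This combines the finiteness principle (Fefferman, 2005a,b) with the existence of extension operators of bounded depth (Fefferman, 2009; Luli, 2010). For $\alpha\le1$, Whitney's classical operator suffices (Stein, 1970, Chapter VI).

**Proof of Proposition 2.1.** (a) Replicated points have $\theta_i=0$, so $\theta$ is a function on the set $E$ of design locations. Whenever $e_i>0$, choose $f_i$ with norm at most $L$ that equals $e_i/2$ at $x_i$ and vanishes at the other design points. On a subset with at most $q_0$ points, $\theta$ is interpolated by a sum of at most $q_0$ terms $(2\theta_i/e_i)f_i$. This sum has norm at most $2q_0c_1L$. Take $c_1=1/(2q_0C_0)$ and $g=T\theta$.

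(b) By homogeneity, assume $L=1$. Put $z_i=(x_i-x)/h$ and $J=\{i:|z_i|\le2\}$. For $a$ supported on $J$, let

$$\Delta^*(a)=\sup\Big\{\Big|\sum a_if(z_i)\Big|:\|f\|_\alpha\le1\Big\}.$$

Let $\tau=B\delta h^{-\alpha}$, with $B$ chosen below. Take a maximal family of unit vectors with $\Delta^*\le\tau$ whose supports are disjoint subsets of $J$ of size at most $q_0$. Let $M_0$ be their number, $W$ the union of their supports, and $F=J\setminus W$.

By maximality, the points $z_i$, $i\in F$, are distinct. For $S\subset F$ with $\#S\le q_0$, consider the symmetric convex set $\{(f(z_i))_{i\in S}:\|f\|_\alpha\le1\}$. Again by maximality, its support function exceeds $\tau$ in every unit direction. It therefore contains the open Euclidean ball of radius $\tau$.

Apply Theorem A.1 to $E=\{z_i:i\in F\}$. For $i\in F$, let $f_i$ be the image under $T$ of the function equal to $\tau/2$ at $z_i$ and to zero elsewhere on $E$. By (ii), $\|f_i\|_\alpha\le C_0$. By (iii), for each $j\in W$ at most $q_0$ indices $i$ have $f_i(z_j)\ne0$. Hence all but $(q_0+1)\#W$ indices $i\in J$ belong to $F$ and satisfy $f_i(z_j)=0$ for every $j\in J\setminus\{i\}$.

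For such an index with $|z_i|\le1$, consider

$$y\mapsto h^\alpha(\psi f_i)\big((y-x)/h\big).$$

Since $h\le1$, its norm is at most a constant $C_2$ that does not depend on $B$. It equals $B\delta/2$ at $x_i$ and vanishes at all other design points. With $B=3C_2$, this gives $e_i>\delta$. Consequently

$$N(x,h,\delta)\le q_0(q_0+1)M_0.$$

Let $\bar m$ be the dimension of the space of polynomials of degree at most $m$. Form $\lfloor M_0/(\bar m+1)\rfloor$ disjoint groups of $\bar m+1$ vectors from the family. The span of each group contains a unit vector $a$ that annihilates these polynomials. The vectors in a group are orthonormal, so $\Delta^*(a)\le\sqrt{\bar m+1}\,\tau$.

Finally, let $\|f\|_\alpha\le1$ and let $P$ be its Taylor polynomial of degree $m$ at $x$. The function $z\mapsto h^{-\alpha}(f-P)(x+hz)\psi(z/2)$ has norm at most $C$. Thus $\Delta(a)\le Ch^\alpha\Delta^*(a)\le C_1\delta$. Take $q=q_0(q_0+1)(\bar m+1)$. □

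**Lemma A.2.** *We have $|\chi_K|\le1$ and $|y\chi_K'(y)|\le3K$. If $D\sim N(\theta,v)$, $v\in[1,A]$ and $w\in[1/2,A]$, then*

$$|E\chi_K(D/\sqrt w)|\le\{4(\theta^2/K+|v-w|)\}^K. \tag{A.1}$$

*If also $v\ge w$ and $\theta^2\le K$, then, with $c_A=1/(7A^{3/2})$,*

$$E\chi_K(D/\sqrt w)\ge\{c_A(v-w)\}^K. \tag{A.2}$$

**Proof.** The functions $u_j(y)=\mathrm{He}_j(\sqrt2y)e^{-y^2/2}/\sqrt{j!}$ satisfy $|u_j|\le1$ (Indritz, 1961). The Hermite recurrences give

$$2yu_j'=\sqrt{j(j-1)}\,u_{j-2}-u_j-\sqrt{(j+1)(j+2)}\,u_{j+2}.$$

Hence $|yu_j'|\le j+1$, which proves the first assertion.

Put $\mu=\sqrt{2w}\,\theta/(v+w)$ and $t=(v-w)/(v+w)$. After tilting the law of $D$ by $e^{-D^2/(2w)}$, the variable $\sqrt{2/w}\,D$ is $N(\mu,1+t)$. The Hermite generating function then yields

$$E\chi_K(D/\sqrt w)=\sqrt{\frac w{v+w}}\;e^{-\theta^2/(2(v+w))}\;\frac{E(\mu+\sqrt t\,Z)^{2K}}{\sqrt{(2K)!}},$$

where $\sqrt t$ is imaginary if $t<0$.

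Since $EZ^{2K}\le(2K)^K$ and $\sqrt{(2K)!}\ge(2K/e)^K$, Minkowski's inequality bounds the modulus of the last fraction by $\{e(\mu^2/K+2|t|)\}^K$. Now $\mu^2\le\theta^2/2$ and $|t|\le2|v-w|/3$ give (A.1).

If $t\ge0$, all terms in the binomial expansion of the expectation are nonnegative. The fraction is then at least $t^K(2K-1)!!/\sqrt{(2K)!}\ge(t/\sqrt2)^K$. For $\theta^2\le K$, the product of the other factors is at least $(3A)^{-1/2}e^{-K/3}$. Together with $t\ge(v-w)/(2A)$, this gives (A.2). □

Call $(r,K)$ *admissible at $y$* if $\eta(N(y,h(r),\sqrt{Kr}))\le r^K$. Since $N$ is nondecreasing in $h$ and $\delta$, (3) shows that, for $r\le1$,

$$\rho(y)<r\ \Rightarrow\ \text{some }(r,K)\text{ is admissible};\qquad 3r<\rho(y)\ \Rightarrow\ \text{no }(r,K)\text{ is admissible}. \tag{A.3}$$

Take the differences used in (2) at the point $y$. For a function $P$, let $w_j(P)$ be $\sum_i(a_i^j)^2P(x_i)$ truncated to $[1/2,A]$, and put

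$$S(P)=\frac1M\sum_{j=1}^M\chi_K\Big(D_j\big/\sqrt{w_j(P)}\Big).$$

**Lemma A.3.** *Given $\nu$, $B$ and $B_0$, there are $B_1,B_2>0$ and $r_0\in(0,1)$, depending only on these and on $d,\alpha,A$, such that the following holds under* **H1**–**H3**. *Let $(r,K)$ be admissible at $y$, with $r\le r_0$. Let $\pi_1,\dots,\pi_\nu$ be functions bounded by $B$ on $Q=Q(y,2h(r))$. With probability at least $1-p/\nu$, every $P=\sum t_l\pi_l$ with $t\in[1,A]^\nu$ satisfies:*

*(i) if $|V-P|\le B_0r$ on $Q$, then $S(P)\le(B_1r)^K$;*

*(ii) if $V-P\ge B_2r$ on $Q$, then $S(P)>(B_1r)^K$.*

**Proof.** Write $N=N(y,h(r),\sqrt{Kr})$. Admissibility gives $N\ge r^{-2}$. For small $r_0$ we thus have $N\ge q$ and $M\ge N/(2q)$. Let $z=\log(2\nu/p)$.

Represent each $U_i$ as a standard normal variable that is exchanged for a gross error with probability $\epsilon$. Let $S^0$ be the statistic computed from the normal variables, with no replacements. The supports are disjoint, so the events that the differences contain a gross error are independent, each with probability at most $q\epsilon$. The replacements affect at most $k$ differences. By Hoeffding's inequality, with probability at least $1-e^{-z}$,

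$$\sup_P|S(P)-S^0(P)|\le2\left(q\epsilon+k/M+\sqrt{z/(2M)}\right).$$

By Lemma A.2, each summand of $S^0$ is bounded by one and is a $3K$-Lipschitz function of a linear form in $t$ with coefficients bounded by $B$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$E\sup_P|S^0(P)-ES^0(P)|\le(2+12KA\nu B)/\sqrt M.$$

By the bounded differences inequality, this supremum exceeds its mean by more than $\sqrt{2z/M}$ with probability at most $e^{-z}$. Hence, with probability at least $1-p/\nu$,

$$\sup_P|S(P)-ES^0(P)|\le CK\eta(N)\le CKr^K\le(B_3r)^K$$

for a constant $B_3$.

The uncontaminated differences are $N(\theta_j,v_j)$, with $\theta_j^2\le C_1^2Kr$ and $v_j=\sum_i(a_i^j)^2V(x_i)\in[1,A]$. In case (i), $|v_j-w_j(P)|\le B_0r$, so (A.1) gives the claim with $B_1=4(C_1^2+B_0)+B_3$.

Next choose $B_2$ with $c_AB_2>B_1+B_3$. Decrease $r_0$ so that $C_1^2r_0\le1$ and $B_2r_0\le1/2$. In case (ii), $v_j-w_j(P)\ge B_2r$ and $\theta_j^2\le K$. By (A.2),

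$$S(P)\ge(c_AB_2r)^K-(B_3r)^K>(B_1r)^K.\qquad\square$$

**Proof of Theorem 3.1.** *Upper bound.* Apply Lemma A.3 with $\nu=B=1$, $\pi_1=1$ and $B_0=2$. This fixes the constant $B_1$ in (2). Since $\beta\le1$, we have $|V-V(x)|\le2r$ on $Q(x,2h(r))$. Part (i) applies to the constant $V(x)$, and part (ii) to all constants in $[1,V(x)-B_4r]$, where $B_4=B_2+2$. For an admissible pair with $r\le r_0$, it follows that

$$\Pr\left(\widehat\sigma_{r,K}^2(x)\le V(x)\le\widehat\sigma_{r,K}^2(x)+B_4r\right)\ge1-p. \tag{A.4}$$

Note that $\rho(x)\ge n^{-1/2}>0$. If $2\rho(x)\le r_0$, take $r=2\rho(x)$ and use (A.3). The logarithmic error is then at most $B_4\rho(x)$ with probability at least $1-p$. If $2\rho(x)>r_0$, any estimator with values in $[1,\sqrt A]$ has error at most $C\rho(x)$.

*Lower bound.* This argument is valid for all $\beta>0$. Let $r=\rho(x)/4$ and $u=\omega r$, where $\omega\le1/20$ is a small constant. Put

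$$v(y)=u\,\psi\big(2(\Lambda/r)^{1/\beta}(y-x)\big),\qquad v_i=v(x_i).$$

For small $\omega$, both $V_0=1$ and $V_1=1+v$ satisfy **H2**. Also $v(x)=u$, and $v_i=0$ unless $x_i\in Q(x,h(r))$.

For $x_i\in Q(x,h(r))$, call the least $K\ge1$ with $e_i\le\sqrt{Kr}$ the *level* of $i$. At most $N_K=N(x,h(r),\sqrt{Kr})$ indices have level $K$, and each of them has $e_i\ge\sqrt{(K-1)r}$.

For an index of level $K$, draw $\xi_i$ independently from the $K$-point Gauss quadrature law of $\Phi$. This law is symmetric and shares its first $2K-1$ moments with $\Phi$. Its even moments do not exceed those of $\Phi$, because the quadrature remainder is nonnegative for functions with nonnegative $2K$th derivative. Its atoms are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{K-1}$. Hence $|\xi_i|\le2\sqrt{K-1}$.

Set $\theta_i=\sqrt{v_i}\,\xi_i$ inside the window and $\theta_i=0$ outside. Then $|\theta_i|\le2\sqrt\omega\,e_i$. For small $\omega$, Proposition 2.1(a) realizes each of the finitely many possible vectors $\theta$ by a function $g$ satisfying **H1**.

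In Model 0, use this random $g$ with variance $V_0$. In Model 1, use $g=0$ with variance $V_1$. Before contamination, the responses are independent in both models, with densities $f_{0i}$ and $f_{1i}$ that agree outside the window. At level $K$, Parseval's identity for Hermite polynomials gives

$$\int\frac{(f_{0i}-f_{1i})^2}{\phi}=\sum_{j\ge2K}\frac{v_i^{\,j}(E\xi_i^j-EZ^j)^2}{j!}\le\sum_{l\ge K}u^{2l}\le2u^{2K},$$

where we used $(EZ^{2l})^2\le(2l)!$. Since $f_{1i}\ge\phi/\sqrt2$, the total variation distance and the Kullback–Leibler divergence satisfy

$$\mathrm{TV}_i\le u^K,\qquad\mathrm{KL}(f_{0i},f_{1i})\le3u^{2K}. \tag{A.5}$$

By (A.3), $\eta(N_K)>r^K$ for every $K$. So each level can be assigned to one of the following three classes.

*Class I: $\epsilon>r^K/3$.* Here $\mathrm{TV}_i\le\epsilon$, so $(1-\epsilon)\max(f_{0i},f_{1i})$ has mass at most one. There are therefore laws $\Gamma_{0i},\Gamma_{1i}$ with

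$$(1-\epsilon)f_{0i}+\epsilon\Gamma_{0i}=(1-\epsilon)f_{1i}+\epsilon\Gamma_{1i}.$$

Use them as the laws of the contaminated responses. The responses in this class then have the same joint law in both models. The other classes receive no gross errors.

*Class II: $N_K<3kr^{-K}$.* This class is empty if $k=0$. Otherwise, the sum of its $\mathrm{TV}_i$ is at most $3k\sum_K\omega^K\le6\omega k$. In Model 1, the adversary draws for each response in this class a maximally coupled variable with density $f_{0i}$. It substitutes these variables if this changes at most $k$ responses. By Markov's inequality, it fails with probability at most $6\omega$. The two joint laws for this class are thus within total variation distance $6\omega$.

*Class III: $N_K<9r^{-2K}\log(1/p)$.* By (A.5), the total divergence is at most $54\omega^2\log(1/p)$.

The classes are independent in both models. The affinity $\int\min(dP_0,dP_1)$ of product laws is at least the product of the affinities. An affinity is also at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). The laws of the observed samples therefore have affinity at least

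$$\tfrac12(1-6\omega)\,p^{54\omega^2}>2p,$$

since $\omega\le1/20$ and $p\le1/10$. So every test errs with probability greater than $p$ in one of the models. The two values of $\log\sigma(x)$ differ by $\frac12\log(1+u)$. Hence $R(x)\ge\frac14\log(1+u)\ge\omega\rho(x)/32$. □

**Proof of Theorem 3.2.** Only the upper bound remains. Fix $x$, and let $r=2\sup_y\rho(y)$ and $h=h(r)$. As before, we may assume that $r$ is below any fixed constant. Since $\Lambda\ge1$, we have $h\le r^{1/\beta}$.

Choose interpolation nodes $\zeta_1,\dots,\zeta_\nu\in[0,1]^d$ for the polynomials of degree at most $\lceil\beta\rceil-1$. By continuity of the interpolation matrix, there is $T_0\ge2$ such that these polynomials satisfy

$$\sup_{[-1,2]^d}|P|\le C\max_l|P(\zeta_l')|\quad\text{whenever }|\zeta_l'-\zeta_l|\le2/T_0\text{ for all }l. \tag{A.6}$$

Assume $T_0h\le1$ and choose a cube $x_*+T_0h[0,1]^d\subset[0,1]^d$ that contains $x$. Put $y_l=x_*+T_0h\zeta_l$ and $Q_l=Q(y_l,2h)$. The Lagrange basis polynomials of the nodes $y_l$ are bounded by a constant on every $Q_l$.

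Let $\mathcal P$ be the finite set of polynomials of the above degree whose values at the nodes lie in $(1+r\mathbb Z)\cap[1,A]$. Let $P_0\in\mathcal P$ interpolate the values $V(y_l)$ rounded down to this grid. Taylor's theorem and (A.6) give $|V-P_0|\le B_0r$ at $x$ and on every $Q_l$, for a constant $B_0$.

By (A.3), some $(r,K_l)$ is admissible at $y_l$. Let $S_l$ be the corresponding statistic, and take $B_1,B_2$ from Lemma A.3. Call $P\in\mathcal P$ *compatible* if, for every $l$,

- $S_l(P)\le(B_1r)^{K_l}$, and
- $S_l(P')>(B_1r)^{K_l}$ for all $P'\in\mathcal P$ with $P-P'\ge(B_0+B_2)r$ on $Q_l$.

Let $\widehat P$ be the first compatible polynomial in a fixed ordering, or $1$ if there is none. By Lemma A.3 and a union bound, $P_0$ is compatible with probability at least $1-p$.

On that event, neither $\widehat P-P_0$ nor $P_0-\widehat P$ can be at least $(B_0+B_2)r$ throughout $Q_l$. Since $Q_l$ is connected, it contains a point where $|\widehat P-P_0|<(B_0+B_2)r$. Now (A.6) gives $|\widehat P(x)-V(x)|\le Cr$. Truncate $\widehat P(x)$ to $[1,A]$ and take its square root. □

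**Proof of Theorem 3.3.** (a) Let $r_j=2^{-j}r_0$, with $r_0$ as in (A.4). For $0\le j\le n$, put

$$I_j=\big[\widehat\sigma^2_{r_j,1}(x),\ \widehat\sigma^2_{r_j,1}(x)+B_4r_j\big].$$

Estimate $V(x)$ by the left endpoint of the last nonempty intersection $I_0\cap\dots\cap I_j$. This value lies in $[1,A]$ and does not depend on $\epsilon$, $k$ or $p$.

Let $t=\max\{\epsilon,t^*(x)\}\ge n^{-1/2}$. The claim is trivial if $8t>r_0$. Otherwise, let $j_*$ be the largest index with $r_{j_*}\ge8t$, so that $r_{j_*}<16t$. The value $2t$ satisfies both conditions in (4).

For $j=j_*-l$ with $0\le l\le j_*$, put $p_l=p^{4^{l+1}}$. Then

$$\epsilon+\frac k{n_x(r_j)}+\sqrt{\frac{\log(1/p_l)}{n_x(r_j)}}\le3t+2^{l+2}t\le r_j.$$

By (A.4) with $p_l$ in place of $p$, $I_j$ misses $V(x)$ with probability at most $p_l$. Since $\sum p_l\le p$, all of $I_0,\dots,I_{j_*}$ contain $V(x)$ with probability at least $1-p$. The estimate then lies in $I_{j_*}$ and is within $16B_4t$ of $V(x)$.

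(b) Let $\rho_0$ be (3) with $\epsilon=0$. The lower bound $R(x)\ge c\rho_0$ uses only standard normal errors and replacements. Put $t'=\min\{t^*(x),n^{-\kappa}\}$.

Suppose that $\rho_0<r<t'$. Some $(r,K)$ is admissible for $\epsilon=0$. Then $n^{-1/2}\le r^K\le n^{-\kappa K}$, so $K\le1/(2\kappa)$. Moreover, $Kr$ either exceeds one or satisfies both conditions in (4). Thus $t'\le Kr\le r/(2\kappa)$. Letting $r\downarrow\rho_0$ gives $\rho_0\ge2\kappa t'$. This also holds if $\rho_0\ge t'$.

For the term $\epsilon$, take $g=0$ and the constant variances $1$ and $1+\epsilon/2$. The computation of (A.5) with $K=1$ bounds the distance between the two normal laws by $\epsilon/2$. The construction for Class I, with the same contaminating law at every index, makes the two samples identically distributed. Hence $R(x)\ge c\epsilon$. □

**Proof of Theorem 4.1.** Constants may now depend on all the fixed quantities. The terms of the stated rates other than $\epsilon$ are polynomially small. By Theorems 3.1, 3.2 and 3.3(b), and the bound $\rho\le\epsilon+4t^*$, it suffices to bound $t^*(x)$ from below and $\sup_yt^*(y)$ from above by constant multiples of their sum.

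We first record a local estimate. Suppose that $\|f\|_\alpha\le L$ and that $f$ vanishes on a subset of a cube of side $\ell$. Suppose also that, after rescaling, the values on this subset control polynomials of degree $m$ as in (A.6). The Taylor polynomial of $f$ is $O(\ell^\alpha)$ on the subset, and hence on the cube. Therefore, on the cube,

$$|f|\le C\ell^\alpha,\qquad\text{and}\qquad|\nabla f|\le C\ell^{\alpha-1}\ \text{ if }\alpha>1. \tag{A.7}$$

(a) A rescaled bump gives $e_i\ge cn^{-\alpha/d}$. Applying (A.7) to a neighboring block of $(m+1)^d$ other lattice points gives $e_i\le Cn^{-\alpha/d}$ for large $n$. For $n^{-1/(2+\gamma)}\le t\le1$, every window of radius $h(t)$ contains of the order of $nt^\gamma$ points. The claim follows from (4).

(b) Put $\mu(t)=nt^\gamma\min\{1,n^{\bar\alpha}t^\lambda\}$. Let $t_n$ be the least $t$ with $t\mu(t)\ge k$ and $t^2\mu(t)\ge1$. It is the largest of the four terms of (5) other than $\epsilon$. We shall show that

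$$E\,n_x(t_n)\le C\mu(t_n), \tag{A.8}$$

$$\Pr\Big(\inf_yn_y(Ct_n)\ge c\mu(t_n)\Big)\to1. \tag{A.9}$$

One of the two inequalities defining $t_n$ is an equality. So (A.8) and Markov's inequality show that $t^*(x)/t_n$ is bounded away from zero in probability. Likewise, (A.9) gives $\sup_yt^*(y)\le C't_n$ with probability tending to one.

*Proof of (A.8).* The expected number of points in the window is $O(nt_n^\gamma)$. This settles the case $d=1$, $\alpha>1$, where $t_n\ge n^{-1/2}$ implies $\mu(t_n)=nt_n^\gamma$. In the other cases it is enough to prove

$$\Pr(e_i\le\delta\mid x_i)\le Cn^{\bar\alpha}\delta^{2\lambda}. \tag{A.10}$$

For $\alpha\le1$, a bump shows that $e_i\le\delta$ requires another point within distance $C\delta^{1/\alpha}$. This gives (A.10).

For $\alpha>1$ and $d\ge2$ we use products of affine functions, as do Aronow and Lopatto (2026). Let $\ell=\omega n^{-1/d}$ for a small constant $\omega$, and use coordinates $z=(y-x_i)/\ell$. Let $z_1,\dots,z_J$ be the other design points in the Euclidean unit ball, with norms $s_1\le\dots\le s_J$. Let $\varphi$ be the sine of the angle between $z_1$ and $z_2$.

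An affine function with unit gradient can vanish at $z_j$ and equal $s_j$ at the origin. Another can vanish at both $z_1$ and $z_2$ and equal, at the origin, the distance to the line through them. That distance is at least $s_1\varphi/2$. Multiplying such factors by a bump supported in the ball gives

$$e_i\ge\ell^\alpha C^{-J-1}\Pi,$$

where $\Pi=1$ for $J=0$, $\Pi=s_1$ for $J=1$, and $\Pi=s_1\max(\varphi,s_2)s_3\cdots s_J$ for $J\ge2$.

Put $\tau=\delta/\ell^\alpha$. On the event that there are exactly $J$ points, their ordered joint density is at most $(C\omega^d)^J$. The cases $J\le1$ contribute at most $C\tau^d$ to the probability in (A.10).

For $J\ge2$, the set of directions with $\varphi\le t$ has measure $O(t^{d-1})$. In polar coordinates, it follows that

$$\operatorname{vol}\{z_1:s_1\max(\varphi,s_2)\le u\}\le Cu^d/s_2.$$

Take $u=C^{J+1}\tau/(s_3\cdots s_J)$. The integral of $(s_3\cdots s_J)^{-d}$ with respect to $z_3,\dots,z_J$, over $s_2\le s_3\le\dots\le s_J\le1$, is at most $(C\log(1/s_2))^{J-2}/(J-2)!$. Summing over $J\ge2$ and integrating over $z_2$ gives at most

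$$C\tau^d\int_0^1s^{\,d-2-C'\omega^d}\,ds,$$

where $C'$ does not depend on $\omega$. The integral is finite if $C'\omega^d\le1/2$. Since $\tau^d=O(n^\alpha\delta^d)$, (A.10) follows.

*Proof of (A.9).* Partition $[0,1]^d$ into cells of side $\ell=1/\lceil n^{1/d}\rceil$. Fix $\bar m$ small disjoint boxes in $[1/4,3/4]^d$ such that any choice of one point from each controls polynomials of degree $m$, as in (A.6). Call a cell *good* if each of its rescaled boxes contains a point from the first half of the sample. In a good cell, designate one of these points as the anchor. Each cell is good with probability at least $c$.

Let $s=\frac14\min\{1,n^{\bar\alpha}t_n^\lambda\}^{1/d}$. Consider a point $x_i$ from the second half of the sample within distance $s\ell$ of an anchor. By (A.7), or by the Hölder condition if $\alpha\le1$,

$$e_i\le C\ell^\alpha s^{\min(\alpha,1)}\le C\sqrt{t_n}.$$

Since $nt_n^\gamma\to\infty$, every window of radius $h(t_n)$ contains one of $O(t_n^{-\gamma})$ fixed blocks, each made of at least $cnt_n^\gamma$ cells. The indicators of good cells are increasing functions of disjoint sets of multinomial counts. They are therefore negatively associated and obey Chernoff's bound (Dubhashi and Ranjan, 1998). So a given block has at least $c'nt_n^\gamma$ good cells, except with probability at most $e^{-c''nt_n^\gamma}$.

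Given such a first half of the sample, the number of points of the second half within $s\ell$ of the anchors in the block is binomial, with mean at least $c\mu(t_n)$. A second use of Chernoff's bound and a union over the blocks bound the failure probability in (A.9) by $Ct_n^{-\gamma}e^{-c\mu(t_n)}$. This tends to zero because $\mu(t_n)\ge t_n^{-2}$ and $t_n\to0$. □
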